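# Race Smoothing: Certified Robustness without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Center smoothing certifies models with structured outputs, provided the output distance satisfies an approximate triangle inequality. We determine what can be certified without that assumption. Suppose that two independent noisy outputs at $x\in\mathbb R^k$ are within distance $Q$ of each other with probability $1-\alpha$, under Gaussian noise of scale $\sigma$. We ask for a fixed model that keeps the accuracy of the noisy one, and whose output no attack on $x$ can move by more than $Q$. When $\alpha\to0$ and $\ln(1/\alpha)=o(k)$, the largest $\ell_2$ radius at which this is always possible is $(\sqrt2+o(1))\,\sigma\ln(1/\alpha)/\sqrt k$. A new procedure, *race smoothing*, attains it. For an arbitrary attack norm, the Gaussian width of the attack set determines the threshold to within a factor $\sqrt2$. Certifying every input of a bounded domain at some positive radius is always possible for $\alpha\le 1/(9k)$, and can be impossible for $\alpha\ge 2/k$.

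## 1 Introduction

Randomized smoothing turns a classifier that tolerates random noise into one that provably tolerates adversarial noise [1, 2, 3]. Kumar and Goldstein [4] extended it to models $f:\mathbb R^k\to(M,d)$ whose outputs are images, sets or text. Their center smoothing returns the center of the smallest ball holding half of the noisy outputs. Such balls at nearby inputs can be made to overlap, and the triangle inequality then bounds the distance between their centers. If only $d(a,c)\le\gamma(d(a,b)+d(b,c))$ holds, the certificate is $2\gamma$ times the radius of a ball. They single out this inequality as the critical assumption.

Many ways of comparing structured outputs satisfy it for no $\gamma$. Two sentences with no word in common can each nearly match a third in the eyes of a learned judge. More generally, any non-transitive notion of "these outputs agree", written as a $\{0,1\}$-valued distance, violates it. Two outputs that are close to a common third output may then be far apart.

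We ask whether the triangle inequality is needed for robustness, or only for its proof. Let $Q_\alpha(x)$ be the $(1-\alpha)$-quantile of the distance between two independent noisy outputs at $x$. We look for one function $g$, about as accurate as the noisy base model, such that
$$\forall x'\ \text{ with }\ \|x-x'\|\le\epsilon_1,\qquad d(g(x),g(x'))\le Q_\alpha(x).$$
The attacker knows $g$ completely, including any random seed used to build it.

**Our contributions:** We construct such a $g$ for every symmetric $d$ and every attack norm (Theorems 1 and 2), and we prove a converse that applies to all functions $g$ (Theorem 3). For $\ell_2$ attacks the two meet at
$$\epsilon^*=\sqrt2\,\frac{\sigma\ln(1/\alpha)}{\sqrt k}.$$
The overlapping-balls argument works up to radius of order $\sigma\sqrt{\ln(1/\alpha)}$. So the triangle inequality can be dropped, at the cost of a factor of order $\sqrt{k/\ln(1/\alpha)}$ in the radius.

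The threshold also matters for the distances covered by [4]. For them, the best worst-case certificate jumps from $Q_\alpha$ just below $\epsilon^*$ to $2\gamma Q_\alpha$ just above it. Finally, a topological obstruction to certifying all inputs appears at $\alpha=\Theta(1/k)$ (Theorem 4).

**Related Work:** Certificates for structured outputs usually rely on the geometry of the output space: an order [5], a product structure [6] or a relaxed metric [4]. Rekavandi et al. [7] allow any dissimilarity. They bound, for each fixed perturbation, the probability that fresh noise produces an unacceptable output. This does not control the worst perturbation of a fixed model.

Głuch and Urbanke [8] use padded random partitions to make a classifier constant around most inputs, which needs no output geometry. With cells as wide as the noise, their radius is of order $\sigma/\sqrt k$ times the fraction of uncertified inputs. Our model may change its output inside the attack set, and our radius grows with $\ln(1/\alpha)$ while the uncertified fraction tends to zero.

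Several tools come from elsewhere. The shared stream of Gaussian samples is the Poisson functional representation [9]. Volume bounds for separated colorings and rounding schemes appear in [10, 11], via the Brunn–Minkowski inequality. We replace that inequality by a transport map adapted to the attack set, and we obtain the sharp constant by Blichfeldt's device of allowing bounded overlap [12]. Theorem 4 uses the connectivity of clique complexes [13, 14] and the classical argument for Lebesgue's covering theorem.

## 2 Preliminaries and Notations

A *dissimilarity* on a measurable space $M$ is a symmetric measurable function $d:M\times M\to[0,\infty)$ with $d(z,z)=0$. An asymmetric score can be symmetrized by taking the maximum over the two orders. The base model $f:\mathbb R^k\to M$ is measurable, and we write $D(y,y')=d(f(y),f(y'))$.

We rescale the input so that $\sigma=1$. Throughout, $\delta,\delta'$ are independent $\mathcal N(0,I)$ vectors, $\varphi$ is their density, and $|\cdot|$ is the Euclidean norm. The attack set $K$ is the closed unit ball of a norm $\|\cdot\|_K$. Put
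$$\|u\|_*=\max_{v\in K}\langle u,v\rangle,\qquad w=\mathbb E\|\delta\|_*,\qquad h=\max_{v\in K}|v|.$$
Thus $w$ is the Gaussian width of $K$, and $\|\cdot\|_*$ is $h$-Lipschitz. Fix $\alpha\in(0,1)$ and let $L=\ln(1/\alpha)$. For $p>0$ define
$$Q_p(x)=\min\{r\ge0:\ \mathbb P[D(x+\delta,x+\delta')>r]\le p\},$$
$$R_p(y,x)=\min\{r\ge0:\ \mathbb P[D(y,x+\delta)>r]\le p\}.$$

A model $g$ has *certificate* $\epsilon_2$ at $x$ if $d(g(x),g(x'))\le\epsilon_2$ for all $x'\in x+K$. It is *$\epsilon_2$-faithful* at $x$ if $\mathbb P[d(g(x),f(x+\delta))\le\epsilon_2]\ge1/2$.

A *task* consists of an input distribution and a measurable relation specifying which outputs are correct for each input. The *noisy accuracy* is the probability that $f(x+\delta)$ is correct for $x$. The *certified accuracy* of $g$ is the probability that $g(x)$ is correct and $g$ has the stated certificate at $x$.

### 2.1 Gaussian Smoothing

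For a standard Gaussian vector $Z$ and a $\lambda$-Lipschitz function $G$, we have $\operatorname{Var}G(Z)\le\lambda^2$ and $\mathbb Ee^{G(Z)}\le e^{\mathbb EG(Z)+\lambda^2/2}$ [15]. We need a version restricted to a rare event.

**Lemma 1.** *If $\mathbb P[A]\le p$ and $p\ge e^{-\ell}$ with $\ell>0$, then*
$$\mathbb E\big[\mathbf 1_Ae^{G(Z)}\big]\le p\exp\big(\mathbb EG(Z)+\lambda\sqrt{2\ell}+\lambda^2/2\big).$$

*Proof.* For $r>1$, Hölder's inequality bounds the left side by
$$p^{1-1/r}(\mathbb Ee^{rG})^{1/r}\le p\exp(\ell/r+\mathbb EG+r\lambda^2/2).$$
Take $r=1+\sqrt{2\ell}/\lambda$. The case $\lambda=0$ is trivial. ∎

The next lemma is the Rényi-type smoothing bound of [3], written for quantiles. Set $\rho=e^{2h\sqrt L}$.

**Lemma 2.** *If $p\ge\alpha$ and $|x-x'|\le h$, then $Q_{\rho p}(x')\le Q_p(x)$ and $R_{\rho p}(y,x')\le R_p(y,x)$.*

*Proof.* Apply Lemma 1 with $\ell=L$ to $G(Z)=\langle Z,u\rangle-|u|^2/2$. It shows that shifting $Z$ by $u$ raises a probability of at most $p$ to at most $pe^{|u|\sqrt{2L}}$. In both claims $|u|\le\sqrt2h$. ∎

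## 3 Race Smoothing

The seed is a Poisson process $\{(y_i,t_i)\}$ on $\mathbb R^k\times(0,\infty)$ with Lebesgue intensity. It is drawn once and may be published. At input $x$, point $i$ *arrives* at time
$$T_i(x)=t_i/\varphi(y_i-x).$$
For fixed $x$, the pairs $(y_i,T_i(x))$ form a Poisson process with intensity $\mathcal N(x,I)\otimes\mathrm{Leb}$. In order of arrival, the $y_i$ are therefore independent samples of $x+\delta$. Since $y\mapsto\sup_{|x|\le r}\varphi(y-x)$ is integrable for each $r$, almost surely every input sees only finitely many arrivals in bounded time.

Moving the input changes the race between two points linearly:
$$\ln\frac{T_j(x+v)}{T_i(x+v)}=\ln\frac{T_j(x)}{T_i(x)}+\langle y_i-y_j,v\rangle.\tag{1}$$

Fix $\eta\in(0,1/2]$ and let $\beta=\rho^3\alpha/\eta$. At an input $x$, we say that:

- point $i$ is *central* if $R_\beta(y_i,x)\le Q_{\rho\alpha}(x)$;
- points $i,j$ *clash* if $D(y_i,y_j)>\max\{R_{\rho\beta}(y_i,x),R_{\rho\beta}(y_j,x)\}$;
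- point $j$ *blocks* $i$ if they clash and $T_j(x)\le T_i(x)\,e^{\|y_i-y_j\|_*/2}$;
- point $i$ is *admissible* if it is central and no point blocks it.

> **Algorithm 1 (Smooth).** On input $x$, return $g(x)=f(y_i)$, where $i$ is the earliest admissible point. Break ties lexicographically. If no point is admissible, return $f(x)$.

An admissible point must lead every clashing point by more than half of the largest swing that an attack can cause in (1). This is enough for robustness.

**Theorem 1.** *If $x'\in x+K$ and both inputs have an admissible point, then*
$$d(g(x),g(x'))\le Q_\alpha(x).$$

*Proof.* Let $i$ be selected at $x$ and $j$ at $x'$. Suppose they clash at both inputs. Since neither is blocked where it is selected,
$$\ln\frac{T_j(x)}{T_i(x)}>\tfrac12\|y_i-y_j\|_*\qquad\text{and}\qquad\ln\frac{T_j(x')}{T_i(x')}<-\tfrac12\|y_i-y_j\|_*.$$
This contradicts (1). Hence, for some $z\in\{x,x'\}$,
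$$D(y_i,y_j)\le\max\{R_{\rho\beta}(y_i,z),R_{\rho\beta}(y_j,z)\}.$$
Lemma 2 and centrality give
$$R_{\rho\beta}(y_j,z)\le R_\beta(y_j,x')\le Q_{\rho\alpha}(x')\le Q_\alpha(x).$$
The same chain with $x$ in place of $x'$ applies to $y_i$. ∎

### 3.1 Finding admissible points

The remaining danger is that an attacker who knows the seed finds an input at which every central point is blocked. This is very unlikely when the *slack*
$$S=\frac{\eta}{1+w}\exp\Big(L-\frac{w}{\sqrt2}-16h\sqrt L\Big)$$
is large. The failure probability is doubly exponentially small in $\ln S$.

**Theorem 2.** *Suppose $S\ge2$, and put $\xi=\exp(w^2/2-S/1000)$.*

*(a) For each $x$, with probability at least $1-\xi$ over the seed, $g$ has certificate $Q_\alpha(x)$ at $x$ and is $Q_\alpha(x)$-faithful there.*

*(b) For $W>0$, with probability at least $1-(2W+3)^k\xi$, this holds at all $x\in WK$ simultaneously.*

*(c) For each $x$, the laws of $g(x)$ and $f(x+\delta)$ are within total variation distance $\eta+1/S$.*

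The proof is in Appendix A. By part (c), smoothing loses at most $\eta+1/S$ of the noisy accuracy in expectation, whatever the task.

### 3.2 Certifying $g$

The certificate can be estimated from the base model alone.

> **Algorithm 2 (Certify).** Draw $m$ independent pairs $(\delta,\delta')$ and return the largest value of $D(x+\delta,x+\delta')$.

Each value is at least $Q_\alpha(x)$ with probability at least $\alpha$. So the returned number is a valid certificate with probability at least $1-e^{-\alpha m}-\xi$.

## 4 The Cost of Dropping Metric Requirements

All our lower bounds use one *hard instance*. Let $M=\mathbb R^k$, let $f$ be the identity, and fix any $\Lambda>1$. Put
$$N=\lceil2/\alpha\rceil,\qquad b=\frac{\alpha}{4N},\qquad r_0=\sqrt{2k}+2\sqrt{\ln(4/\alpha)}.$$
Cut $\mathbb R^k$ into parallel slabs of width $b$ and color them cyclically with $N$ colors. For $y\ne y'$ define
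$$d(y,y')=\begin{cases}\Lambda&\text{if } y,y' \text{ have the same color, or } |y-y'|>r_0,\\ 1&\text{otherwise.}\end{cases}$$

A shift by $b$ permutes the colors cyclically and changes Gaussian probabilities by at most $b$. So each color has probability at most $1/N+Nb\le3\alpha/4$ under $x+\delta$. Gaussian concentration gives $\mathbb P[|\delta-\delta'|>r_0]\le\alpha/4$. Hence $Q_\alpha(x)=1$ for every $x$.

**Theorem 3.** *Let $\tau\in(0,1/4)$ and $W>0$. Let $c=\sqrt2$ if $K$ is an ellipsoid, and $c=2$ otherwise. The hard instance has a task, with inputs uniform on a Euclidean ball of radius $W$, whose noisy accuracy is at least $1-3h^2/(\tau^4w^2)$. On this task, for certificates smaller than $\Lambda$, every function $g$ has certified accuracy at most*
$$\frac3\tau\exp\Big(L-\frac{(1-4\tau)w}{c}+\frac{h^2}{\tau^2}+\frac{kh}{W}\Big).$$
*For certificates smaller than $1$, the bound holds without the term $L$.*

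The proof is in Appendix B. The function $g$ may depend on the task and need not be obtained by smoothing. The bound also applies to randomized models, seed by seed.

**Corollary 1.** *Fix $\kappa>0$. Let $\alpha\to0$, with $k$ and $K$ varying so that $h=o(\sqrt L)$.*

*(i) If $w\le(\sqrt2-\kappa)L$, then for every $f$, $d$ and task there is a deterministic $g$ whose certified accuracy, with certificate $Q_\alpha(x)$, is at least the noisy accuracy minus $o(1)$. If also $\ln(k\ln(2W+3))=o(L)$, the certificate can be made to hold at every input in $WK$.*

*(ii) If $w\ge(c+\kappa)L$, the hard instance has a task with noisy accuracy $1-o(1)$ on which every $g$ has certified accuracy $o(1)$, for all certificates below $\Lambda Q_\alpha(x)$.*

*Proof.* For (i), take $\eta=1/L$, so that $\ln S\ge\kappa L/\sqrt2-o(L)$. Apply Theorem 2 and fix a seed whose certified accuracy is at least the average. For the second claim, first condition on the event in Theorem 2(b), which has probability $1-o(1)$. For (ii), apply Theorem 3 with $W=kh$ and a sufficiently small fixed $\tau$. ∎

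The guarantee for all inputs requires $\alpha$ to be small in terms of $k$. Such a requirement is unavoidable, however small the attack is.

**Theorem 4.** *Call $(f,d)$ certifiable on $\mathcal X$ if there are a Euclidean ball $K$ of positive radius and a function $g$ such that, at every $x\in\mathcal X$, $g$ has certificate $Q_\alpha(x)$ and is $Q_\alpha(x)$-faithful.*

*(a) If $\alpha\le1/(9k)$, every $(f,d)$ is certifiable on every bounded set.*

*(b) If $\alpha\ge2/k$, the hard instance is not certifiable on any Euclidean ball of radius greater than $r_0+2\sqrt k$.*

The proof is in Appendix C.

## 5 Examples

We now restore $\sigma$, so that $w$ and $h$ refer to $K/\sigma$.

### 5.1 Attack norms

Corollary 1 gives the following critical radii, up to factors $1+o(1)$.

| Attack of radius $\epsilon_1$ | $\sigma w$ | Critical radius | Range |
|---|---|---|---|
| $\ell_2$ | $\epsilon_1\sqrt k$ | $\sqrt2\,\sigma L/\sqrt k$ | $L=o(k)$ |
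| $\ell_\infty$ | $\epsilon_1k\sqrt{2/\pi}$ | between $\sqrt\pi\,\sigma L/k$ and $\sqrt{2\pi}\,\sigma L/k$ | $L=o(k)$ |
| $\ell_1$ | $\epsilon_1\sqrt{2\ln k}$ | between $\sigma L/\sqrt{\ln k}$ and $\sqrt2\,\sigma L/\sqrt{\ln k}$ | $L=o(\ln k)$ |

### 5.2 Non-transitive agreement

Let $d$ be $0$ when a judge says that two outputs agree, and $1$ otherwise. If independent noisy outputs at $x$ agree with probability at least $1-\alpha$, then $Q_\alpha(x)=0$. Below the critical radius, with high probability over the seed, the judge accepts $g(x')$ as agreeing with $g(x)$ for every attack $x'$.

### 5.3 Relaxed metrics

Suppose $d$ satisfies the triangle inequality with constant $\gamma\ge1$. Jaccard distance does so with $\gamma=1$, and the perceptual distance used in [4] does so with $\gamma=2$. Consider $\ell_2$ attacks of radius $a\epsilon^*$ for fixed $a>0$, with $L\to\infty$ and $L=o(k)$. The smallest multiple of $Q_\alpha$ that can always be certified while losing $o(1)$ accuracy is
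$$1\quad\text{if } a<1,\qquad\qquad 2\gamma\quad\text{if } a>1.$$

Both lower bounds follow from Theorem 3, because the hard instance with $\Lambda=2\gamma$ satisfies the relaxed inequality. The upper bound for $a<1$ is Corollary 1.

For $a>1$, omit the blocking test, take $\eta=1/L$ and argue as in [4]. The balls of radius $Q_\alpha(x)$ around $g(x)$ and $g(x')$ each miss at most $\rho\beta=o(1)$ of the law of $f(x+\delta)$. They therefore intersect, which gives the certificate $2\gamma Q_\alpha(x)$. The set $C$ of Appendix A shows that central points exist throughout $x+K$ almost surely, and that the first arrival is selected with probability at least $1-\eta$.

## 6 Conclusion

Agreement under random noise can be turned into agreement under attack with no geometric assumption on the outputs. The limit is set by the Gaussian width of the attack set. For $\ell_2$ attacks, the factor $2\gamma$ of the overlapping-balls argument can be removed below that limit and is optimal above it.

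The threshold is sharp for ellipsoids. For other norms we have only located its constant in $[\sqrt2,2]$. Like the exact smoothed function in [4], race smoothing is an idealized procedure: it uses exact quantiles and an infinite seed, and we do not give an efficient implementation. The lower bounds concern the worst dissimilarity, so a particular score may allow larger radii.

## A Proof of Theorem 2

Fix $x$. Describe each point of the seed by $(y,s)$, where $s$ is its arrival time at $x$. In these coordinates the intensity is $\nu=\mathcal N(x,I)\otimes\mathrm{Leb}$. "Mass" refers to $\mathcal N(x,I)$. Put
$$\theta=\rho^2\beta=\frac{\alpha}{\eta}e^{10h\sqrt L},\qquad n=\frac S{240}.$$
Then $\alpha\le\theta\le1/S$. Also $h\le\sqrt L/16$, because $S\ge1$.

**Step 1: candidates and rivals.** Let
$$C=\{y:\ R_{\beta/\rho}(y,x)\le Q_{\rho^2\alpha}(x)\}.$$
Since $\beta/\rho=\rho^2\alpha/\eta$, Markov's inequality shows that $C$ has mass at least $1-\eta$. A point with $y\in C$ is central at every $x'\in x+K$, because Lemma 2 gives
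$$R_\beta(y,x')\le R_{\beta/\rho}(y,x)\le Q_{\rho^2\alpha}(x)\le Q_{\rho\alpha}(x').$$
Call $(y,s)$ a *candidate* if $y\in C$ and $s\le n$.

Call $y,y'$ *rivals* if $D(y,y')>\max\{R_\theta(y,x),R_\theta(y',x)\}$. By Lemma 2, points that clash at any $x'\in x+K$ are rivals. The rivals of each fixed $y$ have mass at most $\theta$.

**Step 2: a witness of failure.** Suppose that $x+v$ has no admissible point, for some $v\in K$. Then every candidate is blocked at $x+v$. Choose a maximal family of disjoint pairs, each consisting of a candidate $(y_l,s_l)$ and a point $(y'_l,s'_l)$ that blocks it at $x+v$. Let $q\ge0$ be the number of pairs, and put $z_l=y'_l-y_l$. By (1) and maximality, the following hold.

1. For every $l$, the points $y_l,y'_l$ are rivals and $s_l\le n$. Moreover, a single $v\in K$ satisfies
$$s'_l\le n\exp\big(\tfrac12\|z_l\|_*+\langle z_l,v\rangle\big)\quad\text{for all } l.$$
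2. Every candidate outside these $2q$ points is a rival of one of them.

Fix the $2q$ points. The possible candidates that are rivals of none of them form a set of $\nu$-measure at least $n(1-\eta-2q\theta)\ge n/2-q$. A Poisson process misses this set with probability at most $e^{q-n/2}$.

We use the multivariate Mecke formula [16, Chapter 4]. For a Poisson process $\Pi$ with intensity $\nu$ and a measurable $J\ge0$, it states that
$$\mathbb E\sum_{p_1,\dots,p_m\in\Pi\text{ distinct}}J\big(p_1,\dots,p_m,\Pi\setminus\{p_1,\dots,p_m\}\big)=\int\mathbb EJ(p_1,\dots,p_m,\Pi)\,d\nu^m.$$
Let $U_q$ be the $\nu^{2q}$-measure of the tuples satisfying condition 1, with $U_0=1$. Each family has $q!$ orderings, so
$$\mathbb P[\text{some } x'\in x+K\text{ has no admissible point}]\le\sum_{q\ge0}\frac{U_q}{q!}\,e^{q-n/2}.\tag{2}$$

**Step 3: one perturbation cannot help many pairs.** Fix all the $y_l$ and $y'_l$, and set $j_l=\lceil\langle z_l,v\rangle\rceil$. As $v$ ranges over $K$, the integer $j_l$ takes at most $2(1+\|z_l\|_*)$ values. In addition, $\sum_lj_l\le q+\|\sum_lz_l\|_*$.

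For each possible $(j_1,\dots,j_q)$, the vector $(s'_1,\dots,s'_q)$ lies in a box with sides $n\exp(\frac12\|z_l\|_*+j_l)$. The total volume of these boxes is at most $(2en)^qe^G$, where
$$G=\sum_l\Big(\tfrac12\|z_l\|_*+\ln(1+\|z_l\|_*)\Big)+\Big\|\sum_lz_l\Big\|_*.$$
Therefore $U_q\le(2en^2)^q\,\mathbb E[\mathbf 1_Ae^G]$. Here the $y_l,y'_l$ are independent $\mathcal N(x,I)$ vectors, and $A$ is the event that all $q$ pairs are rivals. We have $\mathbb P[A]\le\theta^q$ and $\theta^q\ge e^{-qL}$.

Since $z_l\sim\mathcal N(0,2I)$ and $\sum_lz_l\sim\mathcal N(0,2qI)$, Jensen's inequality gives
$$\mathbb EG\le q\Big(\frac w{\sqrt2}+\ln(1+\sqrt2w)\Big)+w\sqrt{2q}.$$
The last term is the attacker's contribution, and it grows only like $\sqrt q$.

The function $G$ is $(5h/2)$-Lipschitz in each $z_l$. It is therefore $\lambda$-Lipschitz in the $2q$ Gaussian vectors jointly, with $\lambda=5h\sqrt{q/2}$. Using $h\le\sqrt L/16$,
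$$\lambda\sqrt{2qL}+\lambda^2/2=5qh\sqrt L+\tfrac{25}4qh^2\le6qh\sqrt L.$$
Lemma 1 now yields
$$U_q\le\Big(2en^2\theta(1+\sqrt2w)e^{w/\sqrt2+6h\sqrt L}\Big)^qe^{w\sqrt{2q}}\le\Big(\frac{8n^2}S\Big)^qe^{q+w^2/2}.$$
The second inequality uses $2\sqrt2e<8$ and $w\sqrt{2q}\le q+w^2/2$. Since $8e^2n/S<1/4$, the sum in (2) is at most
$$\exp\Big(\frac{w^2}2-\frac n2+\frac{8e^2n^2}S\Big)\le\exp\Big(\frac{w^2}2-\frac n4\Big)\le\xi.$$

**Step 4: conclusions.** Outside the event in (2), Theorem 1 gives the certificate at $x$. The selected point is central and $\beta\le1/S\le1/2$, so $g$ is also $Q_\alpha(x)$-faithful. This proves (a).

The set $(W+1)K$ can be covered by $(2W+3)^k$ translates of $K$. A union bound in (2) over these translates, followed by Theorem 1, proves (b).

For (c), consider the first arrival $(y,s)$ at $x$. Here $y\sim\mathcal N(x,I)$, and $s$ is an independent exponential variable of mean one. This point is central with probability at least $1-\eta$. Given it, the later arrivals form a Poisson process with intensity at most $\nu$. By Lemma 1, the expected number of its blockers is at most
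$$\mathbb E[s]\;\mathbb E\big[\mathbf 1_{\{y,y'\text{ rivals}\}}\,e^{\|y-y'\|_*/2}\big]\le\theta\, e^{w/\sqrt2+h\sqrt L+h^2/4}\le1/S,$$
where $y'$ is an independent copy of $y$. So $g(x)=f(y)$ with probability at least $1-\eta-1/S$. ∎

## B Proof of Theorem 3

The regions where $g$ returns different outputs of one color must be separated. We expand each region by a large volume factor and show that the expanded regions overlap very little.

**Step 1: the task.** The function $F(u)=\mathbb E\|u+\tau\delta\|_*$ is smooth and convex. Let $v(\cdot)\in K$ be the almost everywhere defined gradient of $\|\cdot\|_*$. The gradient and Hessian of $F$ are
$$V(u)=\mathbb E\,v(u+\tau\delta)\in K,\qquad H(u)=\tau^{-1}\,\mathbb E\big[v(u+\tau\delta)\,\delta^{\top}\big]\succeq0.$$
Bessel's inequality bounds the Frobenius norm: $\|H(u)\|_F^2\le h^2/\tau^2$.

Declare an output $y$ correct for $x$ if $x-y$ lies in the closed set
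$$E=\{u:\ \operatorname{tr}H(u)\ge(1-3\tau)w\}.$$
Since $\delta$ is symmetric, the noisy accuracy is $\mathbb P[\delta\in E]$.

Convexity and Jensen's inequality give
$$\langle u,V(u)\rangle\ge F(u)-F(0)\ge\|u\|_*-\tau w.$$
The second-order Stein identity for Lipschitz vector fields [17, Theorem 2.1] gives
$$\mathbb E\big(\langle\delta,V(\delta)\rangle-\operatorname{tr}H(\delta)\big)^2=\mathbb E|V(\delta)|^2+\mathbb E\operatorname{tr}\big(H(\delta)^2\big)\le2h^2/\tau^2.$$
Also $\operatorname{Var}\|\delta\|_*\le h^2$. By Chebyshev's inequality, with probability at least $1-3h^2/(\tau^4w^2)$ we have both
$$\|\delta\|_*\ge(1-\tau)w\qquad\text{and}\qquad\operatorname{tr}H(\delta)\ge\langle\delta,V(\delta)\rangle-\tau w.$$
These imply $\delta\in E$, which proves the claim about noisy accuracy.

**Step 2: expansion.** Let $\mathcal X$ be the ball of inputs. Let $A_y$ be the set of $x\in\mathcal X$ at which $g(x)=y$, this output is correct, and $g$ has a certificate below $\Lambda$.

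If $y\ne y'$ have the same color, then
$$\|x-x'\|_K\ge1\qquad\text{for all } x\in\overline{A_y},\ x'\in\overline{A_{y'}}.\tag{3}$$
In particular, only finitely many $A_y$ are nonempty. We bound the total volume of their closures, so $g$ need not be measurable.

Let $s=(1-\tau)/c$ and define
$$\Psi_y(x)=x+sV(x-y).$$
This map is the gradient of a strongly convex function, so it is injective. On $\overline{A_y}$ we have $x-y\in E$. Since $\ln(1+a)\ge a-a^2/2$ for $a\ge0$, the Jacobian there satisfies
$$\ln\det(I+sH)\ge s\operatorname{tr}H-\tfrac12\|H\|_F^2\ge\frac{(1-4\tau)w}c-\frac{h^2}{\tau^2}=:\mu.$$
Hence $\operatorname{vol}\Psi_y(\overline{A_y})\ge e^\mu\operatorname{vol}\overline{A_y}$. All these images lie in the ball of radius $W+h$, whose volume is at most $e^{kh/W}\operatorname{vol}\mathcal X$.

**Step 3: bounded overlap.** Suppose a point $p$ lies in $m$ images of one color, with preimages $x_1,\dots,x_m$. Then $\|x_i-p\|_K\le s$, while $\|x_i-x_j\|_K\ge1$ by (3).

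If $c=2$, then $2s<1$, so $m\le1$. If $K$ is an ellipsoid, its norm comes from an inner product, and
$$\binom m2\le\sum_{i<j}\|x_i-x_j\|_K^2\le m\sum_i\|x_i-p\|_K^2\le\frac{m^2(1-\tau)^2}2.$$
This gives $m\le1/\tau$.

In either case, summing over the $N\le3e^L$ colors yields
$$e^\mu\sum_y\operatorname{vol}\overline{A_y}\le\frac{3e^L}\tau\,e^{kh/W}\operatorname{vol}\mathcal X,$$
which is the stated bound. For certificates below $1$, inequality (3) holds for all $y\ne y'$, so the sum over colors is not needed. ∎

## C Proof of Theorem 4

The *clique complex* of a graph has the finite cliques as its simplices. We regard every vertex as adjacent to itself. The following fact is known (see [13, 14]), and we include its short proof.

**Lemma 3.** *If every set of at most $2k$ vertices of a nonempty graph has a common neighbor, then its clique complex is $(k-1)$-connected.*

*Proof.* We use the nerve theorem [18, Theorem 10.6]. Suppose a complex is covered by subcomplexes whose nonempty $j$-fold intersections are $(k-j)$-connected. Then the complex is $(k-1)$-connected if and only if the nerve of the cover is.

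Induct on $k$, the case $k=0$ being trivial. Cover the complex by the closed stars of its vertices, which are contractible. For $2\le j\le k$, an intersection of $j$ stars is the clique complex of the common neighborhood of their centers. Inside that neighborhood, any $2k-j\ge2(k-j+1)$ vertices have a common neighbor. By induction the intersection is $(k-j)$-connected. For $j>k$ there is nothing to check. The nerve contains every set of at most $2k$ vertices, so it is $(k-1)$-connected. ∎

**Part (a).** In this part, $h>0$ is an auxiliary length, chosen so small that $\rho=e^{2h\sqrt L}$ satisfies $\rho^2<9/8$. Take a cube containing the unit neighborhood of $\mathcal X$, and triangulate it into simplices of diameter at most $h$.

For each vertex $z$ of the triangulation, let
$$C_z=\{y:\ R_{2\rho\alpha}(y,z)\le Q_{\rho\alpha}(z)\}.$$
By Markov's inequality, $C_z$ has $\mathcal N(z,I)$-mass at least $1/2$.

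For a simplex $\Delta$, let $r_\Delta$ be the maximum of $Q_{\rho\alpha}(z)$ over its vertices $z$. Let $X_\Delta$ be the clique complex on the union of their sets $C_z$, with $y,y'$ adjacent when $D(y,y')\le r_\Delta$. These complexes increase with $\Delta$. For $x\in\Delta$ and any vertex $y$ of $X_\Delta$, Lemma 2 gives
$$R_{2\rho^2\alpha}(y,x)\le r_\Delta\le Q_\alpha(x).\tag{4}$$

Apply (4) at a vertex $z$ of $\Delta$. The points of $C_z$ that fail to be adjacent to at least one of $2k$ given vertices have mass at most $4k\rho^2\alpha<1/2$. So those vertices have a common neighbor in $C_z$, and $X_\Delta$ is $(k-1)$-connected by Lemma 3.

Extending over one skeleton at a time, we obtain a continuous map $P$ from the cube to $\bigcup_\Delta X_\Delta$ with $P(\Delta)\subseteq X_\Delta$. Its image is compact, so it lies in a subcomplex with finitely many vertices, say $m$. Let $y(x)$ be a vertex with the largest barycentric coordinate in $P(x)$, and set $g(x)=f(y(x))$.

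By uniform continuity, there is $\epsilon_1\in(0,1)$ such that moving $x$ by at most $\epsilon_1$ changes each coordinate by less than $1/m$. If $x\in\mathcal X\cap\Delta$ and $|x-x'|\le\epsilon_1$, then both $y(x)$ and $y(x')$ have positive coordinates in $P(x)$. They therefore lie in one simplex of $X_\Delta$, and
$$d(g(x),g(x'))\le r_\Delta\le Q_\alpha(x).$$
Faithfulness follows from (4), since $2\rho^2\alpha\le1/2$.

**Part (b).** Here $N\le k$. Suppose that $g$ exists, for attack radius $\epsilon_1>0$, on a ball $\mathcal X$ of radius $W>r:=r_0+2\sqrt k$. Choose coordinates centered at the center of $\mathcal X$.

Faithfulness gives $\mathbb P[|g(x)-x-\delta|\le r_0]\ge1/2$, and Markov's inequality gives $\mathbb P[|\delta|\le2\sqrt k]\ge3/4$. Hence $|g(x)-x|\le r$ on $\mathcal X$.

The sets $A_y=\{x\in\mathcal X:g(x)=y\}$ belonging to one color are $\epsilon_1$-separated, so only finitely many are nonempty. Choose $0<u<\min\{\epsilon_1/2,\,W-r\}$. Let $\{\psi_y\}$ be a continuous partition of unity on $\mathcal X$ subordinate to the open $u$-neighborhoods of the $A_y$, and put
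$$P(x)=\sum_y\psi_y(x)\,y.$$
At each $x$, at most one term per color is nonzero. So $P(\mathcal X)$ lies in finitely many affine subspaces of dimension at most $k-1$, and it has volume zero.

On the other hand, $|P(x)-x|\le r+u$. For $|p|\le W-r-u$, the map $x\mapsto p+x-P(x)$ therefore sends $\mathcal X$ into itself. By Brouwer's theorem it has a fixed point, and at that point $P(x)=p$. So $P(\mathcal X)$ contains a ball of positive radius, a contradiction. ∎
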